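# The Supply of Artificial Items Needed to Support the Core of a Combinatorial Auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Day and Lubin showed that every core outcome of a single-seller combinatorial auction becomes a Walrasian equilibrium once valid cuts of the winner determination problem are priced as artificial items. Their theorem does not limit the supply of these items, that is, the constant terms of the integer cuts. We bound this supply in terms of the natural items alone. For $J$ unique items and $\theta=3/2^{2/3}\approx1.89$, supply $2^{O(J^2\theta^J)}$ suffices for every core outcome, whatever the number of bidders and the bid amounts. Conversely, for large $J$, some three-bidder auctions have no artificial Walrasian equilibrium unless an item has supply at least $2^{\theta^J/J^{O(1)}}$. We obtain equally close bounds for multi-unit auctions with a bounded number of copies per natural item, where the base is given by the constants of the cap set problem. Both bounds apply to price-match equilibria. With two bidders, supply one always suffices.

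*Key words:* combinatorial auction, Walrasian equilibrium, core, valid cuts

## 1. Introduction

A Walrasian equilibrium (WE) consists of item prices and an allocation such that every bidder receives a bundle she demands and every item with a positive price sells out. In a combinatorial auction (CA), where bids are placed on bundles of indivisible items, such prices can fail to exist.

Day and Lubin (2025) restore existence by enlarging the set of items. A valid cut $\alpha x\le\alpha_0$ of the winner determination problem, with non-negative integer data, acts as an *artificial item*: there are $\alpha_0$ copies, and bid $k$ must buy $\alpha_k$ of them. Their main theorem says that every core outcome is an *artificial Walrasian equilibrium* (AWE), a WE of an auction enlarged in this way. From it they derive the existence of *price-match equilibria* (PME), in which the seller could collect the same revenue after losing any one bidder.

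Artificial items are meant to explain payments, and Day and Lubin regard a cut as more explainable when its constant term is small. Their theorem gives no control of this term. It produces one cut with real coefficients that depend on the bids and payments. Scaling that cut to integers, when this is possible at all, can give an arbitrarily large supply even with one type of natural item.

We strengthen the theorem by bounding the supply. Let $c=(c_1,\dots,c_J)$ be the supply vector of the natural items. Let $Q(c)$ be the least number such that every core outcome of every CA with supply $c$ is an AWE whose artificial items each have supply at most $Q(c)$. Define

$$
\theta(q)=\min_{0<t\le1}\frac{1+t+\dots+t^q}{t^{q/3}},\qquad \Gamma(c)=\prod_{j=1}^J\theta(c_j).
$$

We prove that if all $c_j$ are at most a fixed constant and $J$ is large, then

$$
\frac{\Gamma(c)}{J^{O(1)}}\ \le\ \log_2Q(c)\ \le\ O(J^2)\,\Gamma(c). \tag{1}
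$$

The upper bound follows from Theorem 1, which holds for all supply vectors. The lower bound is Theorem 2. It uses only three bidders, and it applies to every AWE of the auction, so that no choice of core point avoids it.

For unique items, $\Gamma(c)=(1.8898\ldots)^J$, which is exponentially smaller than the number $2^J$ of bundles. With two copies of each item, $\Gamma(c)=(2.755\ldots)^J$, against $3^J$ bundles.

We also show that any AWE can be rewritten to meet the upper bound without changing the price of any bid, and that two-bidder auctions need only artificial items of supply one. With four bidders, every PME can require the supply in (1) even though a WE on the natural items exists.

## 2. Background and Related Literature

Bikhchandani and Mamer (1997) characterize the existence of a WE by the absence of an integrality gap. Bikhchandani and Ostroy (2002) show that personalized bundle prices support the whole core when there is one seller, and Grosz and Vanoli (2026) extend their framework to side payments. Nisan and Segal (2006) bound the number of prices needed to support efficient allocations, and Roughgarden and Talgam-Cohen (2015) give computational obstacles to simple pricing equilibria.

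Lahaie and Lubin (2025) add price terms on subsets of items, and Emadikhiav and Day (2024) price clique cuts, which have supply one. The closest work is that of Day and Lubin (2025), who allow arbitrary supplies. They decompose their real cut into integer cuts using a Hilbert basis. This implies a finite bound on supply for each fixed list of bundles, but they give no estimate of it and no lower bound.

Coefficient sizes for general 0/1 polytopes are well understood in terms of the dimension. In dimension $K$ the largest facet coefficient is $K^{(1/2+o(1))K}$ (Alon and Vu 1997; Ziegler 2000, Section 5). In a CA, $K$ is the number of bids. If three bidders bid on all bundles of $J$ unique items, the usual determinant estimate bounds the logarithm of the supply only by $O(2^J)$. Inequality (1) shows that the correct base is smaller.

The constants $\theta(q)$ come from the cap set problem and its multicolored form (Ellenberg and Gijswijt 2017; Blasiak et al. 2017), and Lemma 4 is the counting step familiar from that work. Our lower bound adapts the hashing argument of Coppersmith and Winograd (1990), in the form given by Kleinberg, Sawin, and Speyer (2018). For multi-unit supplies it uses a theorem of Pebody (2018); see also Norin (2016). We use quadratic weights in place of progression-free sets, an idea from the tensor degenerations of Strassen (1991). The new steps are the reduction of cut denominators to small bundles, and an auction that links the hashed allocations into one chain of doublings with only $O(\log J)$ further items.

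## 3. Model Preliminaries

We use the model and most of the notation of Day and Lubin. One seller has $c_j\ge1$ copies of each natural item $j=1,\dots,J$. There are $K\geq 1$ bids. Bid $k$ belongs to bidder $i(k)$ and offers $b_k\ge0$ for a nonzero integer bundle $0\le a^k\le c$. At most one bid of each bidder can be accepted. We write $|a|=\sum_ja_j$, and $N=\prod_j(c_j+1)$ for the number of bundles, including the empty one.

Proofs omitted from the text appear in the appendices.

### 3.1. Winner Determination

Let $A$ be the matrix with columns $a^k$, and let $B$ be the bidder–bid incidence matrix. A *feasible allocation* is a vector $x\in\{0,1\}^K$ with $Ax\le c$ and $Bx\le\mathbf1$. The maximum of $bx$ is denoted $w$, and allocations attaining it are *efficient*. For a set $\mathcal C$ of bidders, $w(\mathcal C)$ is the maximum using only their bids. Let $r$ be the largest number of bids in a feasible allocation. It is at most the number of bidders and at most $|c|$.

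A *valid cut* is a pair $(\phi,\phi_0)\in\mathbb R^{K+1}_{\ge0}$ with $\phi x\le\phi_0$ for every feasible $x$. Each single bid is feasible, so $\phi_k\le\phi_0$. An *artificial item* is a valid cut $(\alpha,\alpha_0)$ with integer entries, and $\alpha_0$ is its *supply*.

### 3.2. Payments, Prices, and Equilibrium

Let $p\ge0$ be the vector of natural prices, and let finitely many artificial items $(\alpha^j,\alpha^j_0)$, $j\in\mathcal J^+$, have prices $p_j>0$. The prices of the bids form the vector

$$P=pA+\sum_{j\in\mathcal J^+}p_j\alpha^j .$$

Given an efficient $x^*$, a bidder who wins bid $k$ pays $\rho_i=P_k$ and has surplus $s_i=b_k-\rho_i$. Losers have $\rho_i=s_i=0$. The outcome is an AWE if $s\ge0$, $P+sB\ge b$, and every natural or artificial item with a positive price sells out at $x^*$.

**Definition 1.** The *height* of an AWE is the largest supply of its artificial items, or zero if it has none.

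An AWE is a PME if, for each bidder, some feasible $x$ excludes her, uses only bids with $P_k\le b_k$, and has $Px=Px^*$. A PME is *minimally artificial* (MAP) if it minimizes the sum of the entries of $P-pA$ among all PMEs.

A *core point* is an efficient $x^*$ together with payments $\rho$, zero for losers, whose surpluses satisfy $s\ge0$ and

$$
\sum_{i\in\mathcal C}s_i+\sum_i\rho_i\ \ge\ w(\mathcal C)\qquad\text{for every set }\mathcal C\text{ of bidders}. \tag{2}
$$

### 3.3. Dual Certificates

Call natural prices, priced artificial items and a vector $s\ge0$ a *certificate* if

$$
P+sB\ge b\qquad\text{and}\qquad pc+\sum_{j\in\mathcal J^+}p_j\alpha_0^j+s\mathbf1\le w .
$$

Every AWE is a certificate, and we define the height of a certificate in the same way.

**Lemma 1.** *In a certificate, every natural, artificial or bidder constraint with a positive multiplier is tight at every efficient allocation. Moreover, $b_k=P_k+s_{i(k)}$ for every bid $k$ that belongs to some efficient allocation.*

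*Proof.* For efficient $x$ we have $w=bx\le(P+sB)x\le pc+\sum_{j\in\mathcal J^+} p_j\alpha_0^j+s\mathbf1\le w$. Equality therefore holds term by term. ∎

## 4. Pricing Artificial Items of Bounded Supply

### 4.1. Motivation and examples

Two small auctions show the effects behind the two sides of (1).

**Example 1.** There are three copies of item $A$, and $b_1(A)=b_2(A)=200$; $b_3(3A)=201$.

Bidders 1 and 2 win, and the payments $(100,101)$ are in the core. One copy is unsold, so $A$ has price zero. A single artificial item that collects these payments needs $\alpha_1:\alpha_2=100:101$, and hence supply at least $201$. Other bid amounts make this number arbitrarily large. However, the two items $x_1+x_3\le1$ and $x_2+x_3\le1$, priced at $100$ and $101$, collect the same payments with height one.

**Example 2.** There are four unique items, and

$$
\begin{aligned}
&b_1(BD)=10;\quad b_1(AD)=b_1(BC)=11;\quad b_1(AC)=12;\\
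&b_2(A)=b_3(C)=6;\quad b_2(B)=b_3(D)=5.
\end{aligned}
$$

Each bid of bidder 1 extends to an efficient allocation of value $22$. By Lemma 1, a priced cut is tight at all four allocations, so its coefficients on her bids satisfy

$$\alpha_{AC}-\alpha_{BD}=(\alpha_{AD}-\alpha_{BD})+(\alpha_{BC}-\alpha_{BD}).$$

If further bids force the two differences on the right to agree, the difference on the left is twice as large. Section 5 repeats this doubling many times.

### 4.2. Bounded Cuts for Core Points and PME

A *cover* of a valid cut $(\phi,\phi_0)$ is a collection of priced artificial items with

$$\sum_{j\in\mathcal J^+}p_j\alpha^j\ge\phi\qquad\text{and}\qquad\sum_{j\in\mathcal J^+}p_j\alpha_0^j=\phi_0 .$$

The next lemma is an explicit form of the theorem of Day and Lubin. Its cut consists of the familiar bid-minus-surplus prices (Bikhchandani and Ostroy 2002; Ausubel and Milgrom 2002).

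**Lemma 2.** *Given a core point $(\rho,x^*)$, put $\phi_k=\max\{0,b_k-s_{i(k)}\}$ and $\phi_0=\sum_i\rho_i$. This cut is valid and tight at $x^*$. Every cover of it, with zero natural prices, is an AWE with payments $\rho$.*

*Proof.* Applying (2) to all bidders except $i$ gives $\rho_i\ge0$. Hence $\phi_k=\rho_{i(k)}$ on winning bids, and $\phi x^*=\phi_0$. For feasible $x$, let $\mathcal C$ be the set of bidders whose bid in $x$ has $\phi_k>0$. Then $\phi x\le w(\mathcal C)-\sum_{i\in\mathcal C}s_i\le\phi_0$.

For a cover, $\phi_0=\phi x^*\le Px^*\le\sum_jp_j\alpha_0^j=\phi_0$. So each artificial item sells out, and $P_k=\phi_k$ on winning bids. Finally, $P+sB\ge\phi+sB\ge b$. ∎

**Theorem 1.** *Every core point of every CA is supported by an AWE with at most $\min\{K,rN\}$ artificial items and with height at most*

$$H=2\,(4r^2N)^{\,r\,\Gamma(c)} .$$

Since $r\le|c|$, this bounds the height in terms of $c$ alone. The proof finds at most $\Gamma(c)$ "light" bundles such that a feasible allocation contains at most two other bundles. Equations with at most two unknowns have half-integral solutions of the kind known from vertex packing. Only the light bundles therefore enter the exponent.

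The same bound holds when the price of every bid must be preserved.

**Corollary 1.** *The artificial items of any AWE can be replaced by at most $K$ items of supply at most $H$ without changing $p$ or $P$. In particular, every PME and every MAP outcome has a representation of height at most $H$.*

With two bidders the conflict graph of the bids is the complement of a bipartite graph, and hence perfect. The next statement is then an instance of the theory of Chvátal (1975). We include a direct proof.

**Proposition 1.** *With two bidders, every core point is supported by an AWE of height at most one.*

*Proof.* Take the cut of Lemma 2. For $0<u<\phi_0$, form an item of supply one that is required by bidder 1's bids with $\phi_k>u$ and by bidder 2's bids with $\phi_k\ge\phi_0-u$. It is valid because compatible bids satisfy $\phi_k+\phi_{k'}\le\phi_0$. Only finitely many distinct items arise. Price each at the measure of the set of $u$ that produce it. The priced sum is $(\phi,\phi_0)$, so these items form a cover. ∎

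Theorem 1 uses many cuts where Day and Lubin use one. The dimension argument of Nisan and Segal (2006) shows that any bound on height that is independent of the bid amounts has this cost.

**Proposition 2.** *For every $c$ and every finite $Q$, there is a two-bidder CA with supply $c$ in which every AWE of height at most $Q$ has at least $N-J-1$ artificial items.*

*Proof.* Let $f$ be strictly increasing on bundles, with $f(0)=0$. On every $a\ne0$, bidder 1 bids $f(a)$ and bidder 2 bids $f(c)-f(c-a)$. Every division of $c$ is efficient, including the one that gives bidder 1 nothing. By Lemma 1, $s_1=0$, and $f\in\mathbb R^{N-1}$ is a linear combination of the $J$ natural rows and the artificial rows, restricted to bidder 1's bids.

There are finitely many artificial items of supply at most $Q$. Using fewer than $N-J-1$ of them therefore confines $f$ to finitely many proper subspaces. The strictly increasing functions form a nonempty open set, so one of them lies outside these subspaces. ∎

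## 5. Auctions That Require Large Supply

A third bidder is enough to move from Proposition 1 to nearly the full bound of Theorem 1.

**Theorem 2.** *For every integer $\bar c\ge1$ there are constants $\kappa$ and $J_0$ with the following property. For every supply vector $c$ with $J\ge J_0$ and all $c_j\le\bar c$, there is a three-bidder CA with supply $c$ and positive integer bids in which every certificate, and hence every AWE, has height at least*

$$2^{\,\Gamma(c)/J^\kappa}.$$

When all $c_j\le\bar c$, we have $r\le\bar cJ$ and $\log N=O(J)$, so $\log_2H=O(J^2)\,\Gamma(c)$. The two theorems together give the result announced in the introduction.

**Corollary 2.** *For bounded natural supplies and large $J$, inequality (1) holds. In particular, for $J$ unique items,*

$$\log\log Q(c)=J\log\frac{3}{2^{2/3}}+O(\log J).$$

The auction of Theorem 2 has many tied allocations and no WE on the natural items. Large supplies remain necessary without ties. For a PME, they remain necessary even when such a WE exists.

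**Corollary 3.** *Assume the hypotheses of Theorem 2.*

*(a) Its lower bound holds on a nonempty open set of bid amounts, and so for auctions with a unique efficient allocation.*

*(b) There is a four-bidder CA with supply $c$ that has a WE on the natural items, but in which every PME has height at least $2^{\Gamma(c)/J^\kappa}$.*

*Proof.* (a) Add to the linear relaxation all of the finitely many artificial items with supply below the bound. By duality, Theorem 2 says that the value of this program exceeds $w$. Both values are continuous in $b$, so the gap persists nearby.

(b) Let $\bar b$ be the largest bid in the auction of Theorem 2. Add a bidder who offers $(|c|+3)\bar b$ for all of $c$. She wins, and a price of $\bar b$ per natural copy is a WE.

In any PME the other three bidders have zero surplus, so $P_k\ge b_k$ on their bids. The revenue is $pc+\sum_jp_j\alpha_0^j$. It is matched by an allocation to those three bidders at prices no greater than their bids, so it is at most the value $w$ of the three-bidder auction. Restricting the artificial items to their bids therefore gives a certificate for that auction with $s=0$. ∎

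The lower bound also survives if one lists further bids on larger bundles, as implied by free disposal. Such bids leave $w$ unchanged, so a certificate for the longer list restricts to one for the original list.

## 6. Conclusions and Future Directions

Every core point can be explained by artificial items whose supply is bounded in terms of the natural items alone. For bounded natural supplies, the logarithm of the best such bound equals $\Gamma(c)$ up to a factor polynomial in $J$. No procedure for selecting or decomposing cuts can improve on this in the worst case.

The lower bound is asymptotic, and we have not optimized $\kappa$. It concerns exact equilibria, and its auctions have exponentially many bids with very large amounts. Large amounts are unavoidable, because for integer bids the cut $bx\le w$ supports pay-as-bid with height $w$.

We leave open the exact polynomial factor in (1), and whether Theorem 1 is equally close to optimal when the natural supplies are unbounded.

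## Appendix A. Proofs of Theorem 1 and Corollary 1

The first lemma extends the half-integrality argument for vertex packing (Nemhauser and Trotter 1974) to allow $d$ exceptional variables.

**Lemma 3.** *Let $\Pi\subset\mathbb R^n$ be a polytope defined by $y\ge0$ and by inequalities $my\le1$, where each $m$ is a non-negative integer row with sum at most $r$. Call $d$ of the coordinates light, and suppose that every $m$ has sum at most $2$ on the remaining, heavy, coordinates. Then for each vertex $y$ there is a positive integer $\Delta\le2(4rn)^d$ such that $\Delta y$ is integral.*

*Proof.* The vertex solves $n$ independent equations of the form $my=1$ or $y_v=0$. The heavy columns of this system are independent. We can therefore order the equations as

$$
G_1y_{\rm hv}+S_1y_{\rm lt}=f_1,\qquad G_2y_{\rm hv}+S_2y_{\rm lt}=f_2,
$$

where $y_{\rm hv}$ and $y_{\rm lt}$ are the heavy and light parts of $y$, and $G_1$ is square and nonsingular.

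We claim that the entries of $G_1^{-1}$ lie in $\{0,\pm\frac12,\pm1\}$. Each row of $G_1$ has the form $e_v+e_{v'}$ with $v\neq v'$, or $e_v$, or $2e_v$. View the first kind as edges and the others as loops. By nonsingularity, each connected component has as many rows as vertices, so it contains exactly one loop or cycle. A cycle must be odd, since otherwise the $\pm1$ vector of the bipartition would lie in the kernel.

Now solve $G_1z=e$ for a unit vector $e$. If the $1$ of $e$ belongs to a loop or cycle, the values there are $\pm\frac12$ or $1$, and they alternate in sign along the attached trees. Otherwise the $1$ belongs to a tree edge. The values are then $\pm1$ beyond that edge and zero elsewhere. In both cases the other components are zero. This proves the claim.

If $d=0$, take $\Delta=2$. Otherwise, eliminating $y_{\rm hv}$ gives

$$
\bigl(2S_2-G_2(2G_1^{-1})S_1\bigr)\,y_{\rm lt}=2f_2-G_2(2G_1^{-1})f_1 .
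$$

This is a nonsingular $d\times d$ integer system. The entries of $G_2(2G_1^{-1})$ have absolute value at most $4$, so each row of its matrix has $\ell_1$-norm at most $2r+4r(n-d)\le4rn$. By Hadamard's inequality, its determinant has absolute value $\Delta'\le(4rn)^d$. By Cramer's rule $\Delta'y_{\rm lt}$ is integral, and hence so is $2\Delta'y_{\rm hv}=2G_1^{-1}(\Delta'f_1-S_1\Delta'y_{\rm lt})$. Take $\Delta=2\Delta'$. ∎

**Lemma 4.** *There is a set of at most $\Gamma(c)$ bundles, called light, such that every feasible allocation contains at most two bids on other bundles.*

*Proof.* Let $t_j$ attain the minimum defining $\theta(c_j)$, and put $\omega(a)=\sum_ja_j\ln(1/t_j)$. Call $a$ light if $\omega(a)\le\omega(c)/3$. Since $\omega$ is linear with non-negative coefficients, three bundles that are not light cannot fit in $c$. The number of light bundles is at most

$$
\sum_{0\le a\le c}e^{\omega(c)/3-\omega(a)}=\prod_jt_j^{-c_j/3}(1+t_j+\dots+t_j^{c_j})=\Gamma(c).\qquad∎
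$$

**Lemma 5.** *Every valid cut that is tight at a feasible allocation $x^*$ has a cover by at most $\min\{K,rN\}$ artificial items of supply at most $H$.*

*Proof.* If $\phi_0=0$, then $\phi=0$ and the empty cover works. Otherwise scale the cut so that $\phi_0=1$.

For each bundle $a$, give each bidder who bids on $a$ a score, namely her largest $\phi_k$ with $a^k=a$. Rank these bidders by decreasing score, breaking ties arbitrarily. Put a bid on $a$ by the bidder of rank $t$ into the *class* $(a,\min\{t,r\})$. There are $n\le\min\{K,rN\}$ nonempty classes. Let $\bar y_{(a,t)}$ be the score at rank $t$. Then $\phi_k$ is at most the value of $\bar y$ on the class of $k$.

For feasible $x$, let the row $m(x)$ count its bids in each class. Define

$$\Pi=\{y\ge0:\ m(x)y\le1\text{ for all feasible }x\}.$$

This set is bounded because single bids are feasible.

We show that $\bar y\in\Pi$. Suppose $x$ contains a bid on $a$ by a bidder of rank greater than $r$. At most $r-1$ other bidders appear in $x$, so one of the top $r$ bidders for $a$ is unused. Giving $a$ to her instead preserves feasibility and does not decrease $m(x)\bar y$. Repeat this until all ranks are at most $r$, and then let each bidder use the bid that attains her score. The resulting feasible $x'$ satisfies $m(x)\bar y\le\phi x'\le1$.

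Also $m(x^*)\bar y\ge\phi x^*=1$. So $\bar y$ lies in the face $m(x^*)y=1$ of $\Pi$, which has dimension at most $n-1$. By Carathéodory's theorem, $\bar y=\sum_j\mu_jy^j$ is a convex combination of at most $n$ vertices, with all $\mu_j>0$.

Call a class light if its bundle is light. By Lemma 4, Lemma 3 applies with $d\le r\Gamma(c)$. It gives positive integers $\Delta_j\le H$ with $\Delta_jy^j$ integral. Set

$$\alpha_0^j=\Delta_j,\qquad\alpha_k^j=\Delta_j\,y^j_{\text{class}(k)},\qquad p_j=\mu_j/\Delta_j .$$

These items are valid because $y^j\in\Pi$, and they cover $(\phi,1)$. ∎

**Proof of Theorem 1.** Apply Lemma 5 to the cut of Lemma 2. ∎

**Proof of Corollary 1.** Let $(\phi,\phi_0)$ be the priced sum of the given artificial items. It is valid and tight at $x^*$. Take the cover $(\alpha^j,\alpha^j_0,p_j)$ of Lemma 5 and write $\bar\phi=\sum_jp_j\alpha^j\ge\phi$.

For $u\in(0,1]$, obtain $\alpha^{j,u}$ from $\alpha^j$ by setting to zero each coordinate $k$ with $\phi_k<u\bar\phi_k$. Then $(\alpha^{j,u},\alpha_0^j)$ is an artificial item, and

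$$\int_0^1\sum_jp_j\,(\alpha^{j,u},\alpha_0^j)\,du=(\phi,\phi_0).$$

The integrand is a step function. So $(\phi,\phi_0)$ is a positive combination of finitely many items of supply at most $H$. Each of them is tight at $x^*$ because their sum is. They therefore lie in the $K$-dimensional space $\alpha_0=\alpha x^*$, and Carathéodory's theorem for cones reduces their number to at most $K$. The PME condition and the MAP objective depend only on $p$ and $P$, which are unchanged. ∎

## Appendix B. Proof of Theorem 2

Throughout this appendix, implied constants depend only on $\bar c$, and $J$ is large.

We reserve $R=O(\log J)$ natural items as *markers*; the number $R$ is fixed in Section B.2. A bid demands either all copies of a marker or none. Let $c'$ be the supply vector of the remaining items. Since $\theta(q)\le q+1$,

$$\Gamma(c')\ge\Gamma(c)/(\bar c+1)^R=\Gamma(c)/J^{O(1)}. \tag{3}$$

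A bundle $0\le a\le c'$ of the remaining items is an *address*. A *split* is a triple of addresses with sum $c'$. Put

$$L=\bigl\lceil\log_2\bigl(72\,\bar c^{\,2}(\bar c+1)^{2J}\bigr)\bigr\rceil=O(J).$$

### B.1. Splits and Markers

We use two published facts. Let $t$ attain the minimum defining $\theta(q)$, and let $\psi_q$ be the distribution on $\{0,\dots,q\}$ with $\psi_q(k)$ proportional to $t^k$.

1. The entropy of $\psi_q$ is $\log\theta(q)$ (Kleinberg et al. 2018, Lemma 5). In particular $\theta(q)>1$.
2. There is a distribution $\pi_q$ on triples of non-negative integers with sum $q$ whose three marginals all equal $\psi_q$ (Pebody 2018; stated as Theorem 4 in Kleinberg et al. 2018).

For $q=1$ both facts are immediate: $\psi_1=(\frac23,\frac13)$, and $\pi_1$ is uniform on the three unit vectors.

**Lemma 6.** *There are $T_0\ge\Gamma(c')/J^{O(1)}$ splits $(u^\nu,v^\nu,z^\nu)$ with distinct $u^\nu$, and integers $0\le f_\nu<2^L$, such that*

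$$u^\lambda+v^\mu+z^\nu=c'\quad\Longrightarrow\quad\lambda=\mu=\nu\ \text{ or }\ f_\lambda+f_\mu>2f_\nu .$$

*Proof.* Suppose that $J_q$ coordinates of $c'$ equal $q$. Round $J_q\pi_q$ to a non-negative integer vector with sum $J_q$, changing each entry by at most one. Divide these $J_q$ items among three addresses according to the rounded counts. Doing this for every $q$ gives one split.

Let $\mathcal U,\mathcal V,\mathcal Z$ be the orbits of its three addresses under the permutations of items that preserve supplies. The size of each orbit is a product of multinomial coefficients whose counts are within $O(1)$ of $J_q\psi_q$. By Stirling's formula, the smallest orbit has size $n_0\ge\Gamma(c')/J^{O(1)}$.

Let $\mathcal S\neq\emptyset$ be the set of splits in $\mathcal U\times\mathcal V\times\mathcal Z$, and put $D=|\mathcal S|/n_0$. By symmetry, an address occurs in a given position in at most $D$ splits, with equality for the smallest orbit. Hence $D$ is an integer and $1\le D\le(\bar c+1)^J$. By Bertrand's postulate, choose a prime $M$ with $6\bar cD\le M\le12\bar cD$.

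Choose a vector $y$ and scalars $y',y''$ independently and uniformly modulo $M$. Define residues in $\{0,\dots,M-1\}$ by

$$
\eta_1(u)\equiv y\cdot u+y',\qquad\eta_2(v)\equiv y\cdot v+y'',\qquad2\eta_3(z)\equiv y\cdot(c'-z)+y'+y''.
$$

Every split satisfies $\eta_1+\eta_2\equiv2\eta_3$. Call a split in $\mathcal S$ *level* if its three residues are equal and less than $M/2$. For each fixed $y$, this has probability $(M+1)/(2M^2)\ge1/(2M)$. In particular, $y$ remains uniform when we condition on one split being level.

Consider another split in $\mathcal S$ that agrees with a level split in one position. It differs in the first or second position, say by the vector $\delta\ne0$. It can be level only if $y\cdot\delta\equiv0$. The entries of $\delta$ have absolute value at most $\bar c<M$, so this has conditional probability $1/M$.

Call a level split *isolated* if no other level split agrees with it in any position. The expected number of isolated splits is at least

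$$\frac{|\mathcal S|}{2M}\Bigl(1-\frac{3D}M\Bigr)\ge\frac{|\mathcal S|}{4M}\ge\frac{n_0}{48\bar c}.$$

Fix an outcome with at least this many, and index the isolated splits by $\nu$. Let $\eta^\nu$ be the common residue of split $\nu$, and set $f_\nu=2(\eta^\nu)^2<M^2/2\le2^L$.

Suppose $u^\lambda+v^\mu+z^\nu=c'$. The residues are less than $M/2$, so $\eta^\lambda+\eta^\mu=2\eta^\nu$ as integers. Therefore

$$f_\lambda+f_\mu-2f_\nu=(\eta^\lambda-\eta^\mu)^2 .$$

If this is zero, then $(u^\lambda,v^\mu,z^\nu)$ is a level split, and isolation gives $\lambda=\mu=\nu$. ∎

The next lemma is a standard random covering argument in the style of Alon (1986).

**Lemma 7.** *Suppose each bid of three bidders carries at most three labels from a set of $\Lambda\ge2$ labels. Using $O(\log\Lambda)$ markers, one can give each bid a set of markers so that two bids of different bidders have disjoint marker sets if and only if they share a label.*

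*Proof.* There are at most $(\Lambda+1)^6$ ordered pairs of disjoint label sets of size at most three. A uniformly random set $U$ of labels contains the first set of such a pair and misses the second with probability at least $1/64$. By the union bound, some family of $O(\log\Lambda)$ sets $U$ contains such a set for every pair.

Create one marker for each $U$ in this family and each pair of bidders $i<i'$. Give it to the bids of $i$ whose labels all lie in $U$, and to the bids of $i'$ with no label in $U$. A bid of $i$ and a bid of $i'$ then share a marker exactly when their label sets are disjoint. ∎

### B.2. The Auction

**Positions and gates.** List all addresses as $\gamma^1,\dots,\gamma^n$ so that consecutive ones differ by $\pm1$ in one coordinate. The reflected Gray code does this. We call $t=1,\dots,n$ *positions*.

Order the splits of Lemma 6 by the position of $u^\nu$, keep every $L$-th one, and discard the split at position $n$ if there is one. The positions of the remaining splits are the *gates*. Consecutive gates are at least $L$ apart, and the number of gates satisfies

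$$T\ge T_0/L-2. \tag{4}$$

For a gate $t$, write $(\gamma^t,v^t,z^t)$ for its split and $F_t$ for its integer $f_\nu$.

Extend $F$ to all positions so that

$$o_t:=F_{t+1}-F_t\in\{0,\pm1,\pm2,\pm4,\dots,\pm2^{L-1}\}.$$

Between consecutive gates this is done by adding or subtracting the binary digits of the difference, one per step. Before the first gate and after the last, keep $F$ constant. Let $d_t=2^{g(t)}$, where $g(t)$ is the number of gates strictly before $t$.

**Connectors.** For $t<n$, let $m^t$ be the coordinatewise maximum of $\gamma^t$ and $\gamma^{t+1}$. Define two *connectors*

$$\sigma_t^-=(\text{tail},\ m^t-\gamma^t,\ 0),\qquad\sigma_t^+=(\text{head},\ m^t-\gamma^{t+1},\ o_t).$$

The middle entry is zero or a unit vector. So although there are exponentially many positions, at most $2(J+1)(2L+1)=O(J^2)$ distinct connectors occur.

**Bids.** The table lists the bids, their addresses, and two integers $\tau$ and $\xi$ that will determine their amounts.

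| Bidder | Bid | Range | Address | $\tau$ | $\xi$ |
|---|---|---|---|---|---|
| 1 | $X(t,0)$ | all $t$ | $\gamma^t$ | $-F_t$ | $0$ |
| 1 | $X(t,1),\ X(t,2)$ | all $t$ | $\gamma^t$ | $-F_t$ | $d_t$ |
| 1 | $X(t,3)$ | gates $t$ | $\gamma^t$ | $-F_t$ | $2d_t$ |
| 2 | $Y(t,0)$ | $t<n$ | $c'-m^t$ | $F_t$ | $0$ |
| 2 | $Y(t,1),\ Y(t,2)$ | $t<n$ | $c'-m^t$ | $F_t$ | $-d_{t+1}$ |
| 2 | $V(t,g)$ | gates $t$; $g\in\{0,1\}$ | $v^t$ | $-F_t$ | $-g\,d_t$ |
| 3 | $W(t,h)$ | gates $t$; $h\in\{0,1\}$ | $z^t$ | $2F_t$ | $-h\,d_t$ |
| 3 | $Z(\sigma)$ | distinct connectors $\sigma=(\cdot,\delta,o)$ | $\delta$ | $o$ | $0$ |

For $\ell\in\{0,1,2\}$, define the *exit bid* $E(t,\ell)$ to be $X(t,3)$ if $t$ is a gate and $\ell\ne0$, and $X(t,\ell)$ otherwise. The following triples of bids are called *planned*:

$$
\begin{aligned}
\mathrm{Tail}(t,\ell)&=\{E(t,\ell),\ Y(t,\ell),\ Z(\sigma_t^-)\}&&\text{with label }(\sigma_t^-,\ell),\\
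\mathrm{Head}(t,\ell)&=\{X(t+1,\ell),\ Y(t,\ell),\ Z(\sigma_t^+)\}&&\text{with label }(\sigma_t^+,\ell),\\
\mathrm{Gate}(t,g,h)&=\{X(t,g+2h),\ V(t,g),\ W(t,h)\}&&\text{with label }(g,h).
\end{aligned}
$$

In the first two lines $t<n$ and $\ell\in\{0,1,2\}$. We call these labels *wire labels*, and $\ell$ their *rail*. In the third line $t$ is a gate and $g,h\in\{0,1\}$, and we call the label a *gate label*. The four triples at a gate have the structure of Example 2. The Tail and Head triples link one position to the next.

Every bid lies in a planned triple. By inspection of the table, in each planned triple the addresses sum to $c'$, and both $\tau$ and $\xi$ sum to zero.

Give each bid the labels of the planned triples that contain it. No bid has more than three distinct labels, and there are $O(J^2)$ labels in all. This count does not depend on $R$, so we may take $R=O(\log J)$ large enough for Lemma 7. The bundle of a bid is its address together with all copies of its markers. Each bid fails to share a label with some bid of another bidder, so every bundle is nonzero.

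Three bids of different bidders are now feasible together exactly when they pairwise share labels and their addresses sum to at most $c'$. In particular, planned triples are feasible.

Finally, put $\beta_k=2^{T+2}\tau_k+\xi_k$ and $\Omega=1+3\max_k|\beta_k|$. The amount of bid $k$ is the positive integer

$$b_k=\Omega\,\bigl(1+|\text{address of }k|\bigr)+\beta_k .$$

### B.3. The Efficient Allocations

**Lemma 8.** *The efficient allocations are exactly the planned triples.*

*Proof.* A planned triple has value $\Omega(3+|c'|)$. A feasible allocation with fewer than three bids, or whose addresses do not sum to $c'$, has value at most $\Omega(2+|c'|)+3\max_k|\beta_k|$, which is smaller. It remains to consider three bids that pairwise share labels and whose addresses sum to $c'$.

*Case 1: bidder 3 uses $Z(\sigma)$.* Bidder 2's bid carries a label with connector $\sigma$. So it is some $Y(t,\ell)$, and $\sigma\in\{\sigma_t^-,\sigma_t^+\}$. Bidder 1's bid carries a label with connector $\sigma$, shared with $Z(\sigma)$, and a label with rail $\ell$, shared with $Y(t,\ell)$. Note that for $\ell'\le2$ all wire labels of a bid $X(\cdot,\ell')$ have rail $\ell'$. The wire labels of a bid $X(\cdot,3)$ are tail labels with rails 1 and 2.

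If $\sigma=\sigma_t^-$, the address equation puts bidder 1's bid at position $t$. It carries a tail label, so it is an exit bid. It also carries rail $\ell$, so it is $E(t,\ell)$. The triple is $\mathrm{Tail}(t,\ell)$.

If $\sigma=\sigma_t^+$, bidder 1's bid is at position $t+1$. It carries a head label and rail $\ell$, so it is $X(t+1,\ell)$. The triple is $\mathrm{Head}(t,\ell)$.

*Case 2: bidder 3 uses $W(t'',h)$.* This bid has only gate labels, so bidder 2 uses some $V(t',g)$, which also has only gate labels. A bid of bidder 1 has at most one gate label. That label must be shared with both other bids, so it is $(g,h)$, and the bid is $X(t,g+2h)$ for some gate $t$.

If $t=t'=t''$, the triple is planned. Otherwise Lemma 6 shows that its $\tau$-sum, $2F_{t''}-F_t-F_{t'}$, is at most $-1$. Since $|\xi_k|\le2^T$, its $\beta$-sum is at most $-2^{T+2}+3\cdot2^T<0$. Its value is therefore less than that of a planned triple. ∎

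### B.4. The Doubling Argument

For a row vector $\alpha$ indexed by bids, define

$$D_t(\alpha)=\alpha_{X(t,1)}+\alpha_{X(t,2)}-2\alpha_{X(t,0)} .$$

Suppose that $\alpha$ has the same sum on all planned triples. Comparing $\mathrm{Head}(t,\ell)$ with $\mathrm{Tail}(t,\ell)$ gives

$$\alpha_{X(t+1,\ell)}-\alpha_{E(t,\ell)}=\alpha_{Z(\sigma_t^-)}-\alpha_{Z(\sigma_t^+)} .$$

The right side does not depend on $\ell$. Hence

$$D_{t+1}(\alpha)=\alpha_{E(t,1)}+\alpha_{E(t,2)}-2\alpha_{E(t,0)} .$$

If $t$ is not a gate, this equals $D_t(\alpha)$. If $t$ is a gate, its four planned triples give

$$\alpha_{X(t,3)}+\alpha_{X(t,0)}=\alpha_{X(t,1)}+\alpha_{X(t,2)},$$

and so $D_{t+1}(\alpha)=2(\alpha_{X(t,3)}-\alpha_{X(t,0)})=2D_t(\alpha)$. Position $n$ is not a gate, and therefore

$$D_n(\alpha)=2^TD_1(\alpha). \tag{5}$$

Now take any certificate. Every bid lies in an efficient allocation by Lemma 8, so Lemma 1 gives

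$$b=pA+\sum_{j\in\mathcal J^+}p_j\alpha^j+sB .$$

The bids $X(1,0)$, $X(1,1)$ and $X(1,2)$ have the same address and the same $\tau$, and $d_1=1$. Thus $D_1(b)=2$. It follows that some natural, artificial or bidder constraint $\alpha x\le\alpha_0$ with a positive multiplier has $D_1(\alpha)\ne0$.

This constraint has integer coefficients in $[0,\alpha_0]$. By Lemmas 1 and 8 it is tight on every planned triple. Equation (5) gives

$$2\alpha_0\ \ge\ |D_n(\alpha)|\ \ge\ 2^T .$$

The quantity $\Gamma(c)$ grows exponentially in $J$. By (3), (4) and Lemma 6, we therefore have $T-1\ge\Gamma(c)/J^\kappa$ for a suitable $\kappa$ and all large $J$. For large $J$ we also have $2^{T-1}>\bar c$, so the constraint is neither a natural item nor a bidder constraint. It is an artificial item, and its supply is at least $2^{\Gamma(c)/J^\kappa}$. This proves Theorem 2. ∎
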